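# Positional Allocation with $c$ Task Types: Linear Time for Two Types and an ETH-Tight $n^{O(c)}$ Algorithm in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the positional allocation problem, $n$ ordered tasks are divided among $k$ agents, each of which runs its tasks in the given order. A task pays its intrinsic cost times a monotone function of its position. Huang solved the case of two task types in $O(k^2n)$ time. We solve this case in $O(n)$ time, and we solve the case of $c$ types exactly in $O(n^c)$ time. Both bounds count arithmetic operations and hold for any number of agents and any monotone positional function. We also show that, under the Exponential Time Hypothesis (ETH), no algorithm runs in time $F(c+k)\,n^{o(c+k)}$ for a computable function $F$. The problem is W[1]-hard for the parameter $c+k$. These lower bounds already hold for a linear positional function and polynomially bounded costs.

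## 1 Introduction

Suppose that $n=km$ customers stand in one line and must be sent to $k$ identical desks, $m$ to each, and that no desk may serve its customers out of order. A customer's service time $T_t$ counts toward that customer's completion time and toward that of everyone behind at the same desk. If customer $t$ has position $p_t$ at a desk, the total completion time is

$$\sum_{t=1}^n f(p_t)\,T_t, \tag{1}$$

where $f(p)=m+1-p$. The *positional allocation problem* asks to minimize (1) for an arbitrary monotone function $f$. This also covers agents that learn or wear out as they work.

If the tasks could be reordered, sorting would solve the problem. For a fixed order, Huang [7] gave a dynamic program with running time $n^{O(k)}$. The main theorem of [7] is that a threshold algorithm finds an optimum in $O(k^2n)$ time when the costs $T_t$ take only two values, or *types*. We improve this theorem in running time and in scope, and we bound how much further the general running time can be improved.

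- **Two types** can be solved in $O(n)$ time for every $k$ (Theorem 1). The proof gives a formula for the optimum.
- **Any number $c$ of types** can be solved in $O(n^c)$ time for every $k$ (Theorem 2). The exponent can be replaced by the length $d\le c$ of a longest strictly increasing subsequence of $T_1,\dots,T_n$, where $f$ is taken to be nonincreasing.
- **Under ETH, the exponent cannot be reduced to $o(c)$.** There is no $F(c+k)\,n^{o(c+k)}$ algorithm, even for total completion time (Theorem 3). The same bound shows that the exponent of the $n^{O(k)}$ dynamic program cannot be reduced to $o(k)$.

### 1.1 Connections with Related Work

Order-preserving allocation to two machines was studied by Mehta, Chandrasekaran and Emmons [9]. After [7], the closest work to ours is that of Bosman, Frascaria, Olver, Sitters and Stougie [3] on weighted completion time under a fixed order. They give a constant-factor approximation in general and a quasi-polynomial approximation scheme for unit processing times. The unit case is positional allocation with a linear function and no capacities.

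Our Lemmas 1 and 2 adapt the staircase-shaped and Smith-monotone schedules of [3] to arbitrary positional functions and capacities. For two types, [7] observes the corresponding properties in the output of its algorithm. Theorem 2 follows quickly from this structure, although we know of no earlier statement of an exact polynomial-time algorithm for three or more types and unbounded $k$. The main new arguments are the min–max formula behind Theorem 1 and the reduction behind Theorem 3.

Ravindran Vijayalakshmi, Schröder and Tamir [10] study total completion time under priority lists, including the case of a constant number of priority classes. Their classes group jobs by priority, whereas our types group tasks by cost and may be interleaved arbitrarily. Berger, Rouhani and Schröder [1] minimize the number of machines under a fixed order with deadlines.

Our lower bound starts from Clique. Its first step encodes vertices by integers with distinct triple sums, a classical notion [2]. Arithmetic encodings of this kind are standard in parameterized reductions; see [8] for an example in bin packing.

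## 2 Preliminaries

We allow unequal capacities, as in the variable-sized formulation of [7]. Let $1\le m_1\le\dots\le m_k=m$ be capacities with sum $n$. Put

$$o_i=m-m_i,\qquad n_i=m_1+\dots+m_i,\qquad n_0=0.$$

**Definition 1.** An *allocation scheme* is a map $\sigma:[n]\to[k]$ that gives exactly $m_i$ tasks to agent $i$. These tasks occupy the positions $o_i+1,\dots,m$ in increasing order. The *level* of agent $i$ at time $t$ is
$$\ell_i(t)=o_i+|\{s\le t:\sigma(s)=i\}|.$$
Thus task $t$ has position $p_t=\ell_{\sigma(t)}(t)$.

**Positional Allocation Problem.** Given the capacities, costs $T_1,\dots,T_n\in\mathbb N$ and a nonincreasing function $f:[m]\to\mathbb N$, find a scheme that minimizes (1).

The main theorem of [7] concerns the case $m_1=\dots=m_k$. In that case a nondecreasing $f$ is handled by reversing the sequence. Running times count arithmetic operations and comparisons. For a statement $A$, we write $[A]$ for its indicator.

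**Weights.** Put $w_t=\max_sT_s-T_t$ and $g(p)=f(1)-f(p)$. All schemes use the same multiset of positions, so (1) differs by a constant from

$$\mathrm{COST}(\sigma)=\sum_t w_t\,g(p_t). \tag{2}$$

Here $g$ is nondecreasing, so heavy tasks prefer early positions. Adding a constant to all weights, or to $g$, does not change which schemes are optimal. We work with (2) from now on.

A scheme is a *staircase* if $\ell_1(t)\ge\dots\ge\ell_k(t)$ for all $t$. The next two lemmas restrict the schemes we need to consider. All lemmas are proved in Appendix B.

**Lemma 1.** *Every scheme can be replaced by a staircase in which every task has the same position and the multiset of levels is the same at every time.*

**Lemma 2.** *Some optimal scheme satisfies $\sigma(s)\le\sigma(t)$ whenever $s<t$ and $w_s\le w_t$.*

## 3 The Algorithms

**Two types.** Call the two types *heavy* and *light*, and let $H(t)$ be the number of heavy tasks among the first $t$. For $0\le p\le m$, put

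$$e_i(p)=\max(0,p-o_i),\qquad C_i(p)=\sum_{j\le i}e_j(p).$$

So agents $1,\dots,i$ together hold $C_i(p)$ tasks at positions at most $p$. Define

$$\Lambda(p)=\max\Big(0,\ \max_{1\le i\le k}\big\{C_i(p)-H(n_{i-1}+e_i(p))\big\}\Big), \tag{3}$$

$$\alpha_i=\max_{0\le p\le m}\{C_i(p)-\Lambda(p)\}\qquad(0\le i\le k). \tag{4}$$

We will see that $\Lambda(p)$ is the least possible number of light tasks at positions at most $p$. A scheme that attains all these minima must give at least $\alpha_i$ heavy tasks to its first $i$ agents. Our algorithm gives them exactly this many.

> **Algorithm 1**
> 1. Compute $H$, then $\Lambda$ by (3), then $\alpha$ by (4).
> 2. For $i=1,\dots,k$, put $a_i=\alpha_i-\alpha_{i-1}$. Give agent $i$ the earliest $a_i$ unassigned heavy tasks and the earliest $m_i-a_i$ unassigned light tasks.

For example, take three agents of capacity four and the sequence HHHLLLHHHLLL. Then $(\Lambda(1),\dots,\Lambda(4))=(0,1,3,6)$ and $(\alpha_1,\alpha_2,\alpha_3)=(1,3,6)$. The agents receive the tasks $(1,4,5,6)$, $(2,3,10,11)$ and $(7,8,9,12)$.

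Like Huang's algorithm, Algorithm 1 never reads the positional function. Appendix A shows that with three types an exact algorithm has to read it.

**Any number of types.** A *chain* is a subsequence of tasks with nondecreasing weights. Let $d$ be the length of a longest strictly decreasing subsequence of $w$, or equivalently of a longest strictly increasing subsequence of $T$. Clearly $d\le c$.

Scan the tasks and append each to the first chain that can accept it, opening a new chain if necessary. Every task in chain $a>1$ is preceded by a strictly heavier task in chain $a-1$. Hence at most $d$ chains are opened. Let $\nu_a$ be the length of chain $a$, and let $\tau_a(j)$ be its $j$-th task.

Write a scheme as one list: the tasks of agent 1 in order, then those of agent 2, and so on. Slot $s$ of this list has a position $\pi(s)$ that does not depend on the scheme. Call the slots $n_{i-1}+1$ *opening* slots. A permutation of the tasks is the list of a scheme exactly when every task in a non-opening slot is later than the task in the preceding slot.

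The algorithm searches the lists in which each chain appears in its own order. A state $(\beta,a)$ records the number $\beta_{a'}$ of tasks used from each chain $a'$, and the chain $a$ of the last task used.

> **Algorithm 2**
> 1. For each vector $0\le\beta\le\nu$ in lexicographic order, and each $a$ with $\beta_a\ge1$, put $t=\tau_a(\beta_a)$ and $s=\sum_{a'}\beta_{a'}$. Let $\beta'$ be $\beta$ with coordinate $a$ decreased by one. Compute
> $$V(\beta,a)=w_t\,g(\pi(s))+\min_{a'}V(\beta',a').$$
> The minimum is over those $a'$ with $\beta'_{a'}\ge1$ for which $s$ is opening or $\tau_{a'}(\beta'_{a'})<t$. It is taken to be $0$ if $s=1$, and otherwise $+\infty$ if no $a'$ qualifies.
> 2. Trace back a list that attains $\min_aV(\nu,a)$.

**Lemma 3.** *Algorithm 1 takes $O(n)$ time. Algorithm 2 takes time*
$$O\Big(d^2\prod_a(\nu_a+1)\Big)=O\big(d^2(n/d+1)^d\big)=O(n^d).$$

## 4 Optimality of Algorithms 1 and 2

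For a scheme with two types, let $\lambda(p)$ be the number of light tasks at positions at most $p$. We first bound $\lambda(p)$ from below by counting the tasks in one prefix of the sequence. We then show that Algorithm 1 meets the bound for all $p$ at once.

**Lemma 4.** *Every scheme satisfies $\lambda(p)\ge\Lambda(p)$ for all $p$.*

**Lemma 5.** *Algorithm 1 produces a valid scheme, and this scheme satisfies $\lambda(p)\le\Lambda(p)$ for all $p$.*

Let the weights be $w_H>w_L$, and let there be $n_L$ light tasks. Summation by parts gives

$$\mathrm{COST}(\sigma)=w_H\sum_tg(p_t)-(w_H-w_L)\,n_L\,g(m)+(w_H-w_L)\sum_{p=1}^{m-1}\big(g(p+1)-g(p)\big)\lambda(p). \tag{5}$$

The first two terms do not depend on the scheme, and every $\lambda(p)$ has a nonnegative coefficient. Lemmas 3–5 therefore prove the following.

**Theorem 1.** *Algorithm 1 solves every instance with two task types in $O(n)$ time. The optimal value of (2) is given by (5) with $\lambda=\Lambda$.*

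Now consider Algorithm 2. By induction on $s$, the value $V(\beta,a)$ is the least cost of a valid list prefix that uses the first $\beta_{a'}$ tasks of each chain $a'$ in chain order and ends in chain $a$. In the optimal scheme of Lemma 2, an earlier task of a chain never goes to a higher-numbered agent than a later task of that chain. So the list of this scheme keeps every chain in order and is among those searched.

**Theorem 2.** *Algorithm 2 solves every instance in $O(d^2(n/d+1)^d)$ time. In particular, it solves every instance with $c$ task types in $O(n^c)$ time.*

If the agents have no capacities and the weights are nonnegative, append $kn-n$ tasks of weight zero and give every agent capacity $n$. Using each type as one chain, Algorithm 2 then takes $O(kn^{c+1})$ time. This covers total completion time with unrestricted loads, which is (2) for the reversed sequence with the service times as weights and $g(p)=p$.

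## 5 Optimality of the Exponent

We use two known facts about deciding whether a graph $G$ has a clique of size $\kappa$. The problem is W[1]-hard for the parameter $\kappa$ [5]. Unless ETH [6] fails, it has no $F(\kappa)\,|V(G)|^{o(\kappa)}$ algorithm for any computable $F$ [4]. Assume $3\le\kappa\le|V(G)|$. We first restate the problem in terms of differences of integers.

**Lemma 6.** *In polynomial time one can construct a positive integer $D\le|V(G)|^{O(1)}$ and sets $S_{ij}\subseteq\{-D,\dots,D\}$ for $i,j\in[\kappa]$, with $S_{ii}=\{0\}$, such that $G$ has a $\kappa$-clique if and only if some integers $z_1,\dots,z_\kappa$ satisfy*

$$z_j-z_i\in S_{ij}\quad\text{for all }i,j. \tag{6}$$

Subscripts of $z$ and of $S_{ij}$ are read modulo $\kappa$.

The task sequence will have $\kappa$ phases. In phase $q$, the numbers of tasks taken by the agents encode the differences $z_j-z_q$, and the order of the tasks tests these differences against the sets $S_{qj}$. In a cheap scheme, passing to the next phase replaces the origin $z_q$ by $z_{q+1}$. All pairs are thus tested with only $O(\kappa)$ agents and types.

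Throughout this section, $g(p)=p$ and $o_i=0$. A *free scheme* is an arbitrary map $[n]\to[k]$, with no capacity constraints. Lemma 1 and its proof apply to free schemes as well.

**The tasks.** Put

$$k=\kappa+1,\quad N=4k^2D^2,\quad R=14k^4N,\quad h=8R,\quad m=kh,\quad n=km,\quad W=3n^2.$$

For $q\in[\kappa]$ and $i\in[k]$, define the *reference counts*

$$\begin{aligned}
\bar x_i^q&=4R+N\big(i-2[i=1]+[i=k\text{ and }q>1]\big),\\
\bar y_i^q&=4R-N\big(i+2[i=k]-[i=1\text{ and }q<\kappa]\big).
\end{aligned}$$

These lie between $3R$ and $5R$. Set $\bar y_i^0=\bar x_i^{\kappa+1}=0$, and for $0\le q\le\kappa$ put
$$\bar b_i^q=h-\bar y_i^q-\bar x_i^{q+1}.$$
If $0<q<\kappa$, then $\bar b_1^q=\bar b_k^q=N$ and $\bar b_i^q=0$ for $1<i<k$. If $q\in\{0,\kappa\}$, then $\bar b_i^q\ge3R$ for all $i$.

There are $c=3\kappa+1$ types: $X_q$ and $Y_q$ for $q\in[\kappa]$, and $B_q$ for $0\le q\le\kappa$. They have $\sum_i\bar x_i^q$, $\sum_i\bar y_i^q$ and $\sum_i\bar b_i^q$ tasks, respectively. For $0\le q\le\kappa$, *layer* $q$ consists of $Y_q$, $B_q$ and $X_{q+1}$, where $Y_0$ and $X_{\kappa+1}$ are empty. Their respective weights are

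$$(k-q)W+2,\qquad (k-q)W+1,\qquad (k-q)W.$$

Each of the $k$ layers has $kh$ tasks, so there are $n$ tasks in all.

**The order.** The task sequence is

$$B_0\ M_1\ B_1\ M_2\ \cdots\ M_\kappa\ B_\kappa,$$

where the *phase* $M_q$ is an interleaving of $X_q$ and $Y_q$ defined as follows. Put

$$\bar P_i^q=\sum_{j\le i}\bar x_j^q,\qquad \bar Q_i^q=\sum_{j\le i}\bar y_j^q,\qquad A_i^q=(-1)^q\,S_{q,\,q+i-1}.$$

Let $\varphi_q(r)$ be the maximum of $0$ and all the numbers
$$\bar Q_{i-1}^q-v+[v\notin A_i^q],$$
taken over $i\in[k]$ and integers $v$ with $|v|\le R$ and $\bar P_i^q-v\le r$. The function $\varphi_q$ is nondecreasing, and its values are at most $\bar Q^q_{k-1}+R+1\le|Y_q|$. We can therefore define $M_q$ by requiring that exactly $\varphi_q(r)$ tasks of $Y_q$ precede the $r$-th task of $X_q$.

For $|v|\le R$ we have

$$\varphi_q(\bar P_i^q-v)=\max\big(0,\ \bar Q_{i-1}^q-v+[v\notin A_i^q]\big). \tag{7}$$

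To see this, recall that the reference counts in the sums are at least $3R$. A pair $(i',v')$ with $i'>i$ is then not eligible in the maximum. A pair with $i'<i$, or with $i'=i$ and $v'>v$, contributes at most $\bar Q_{i-1}^q-v$.

**Layered schemes.** Call a free scheme *layered* if, for every $q$, layer $q$ fills the positions $qh+1,\dots,(q+1)h$ of every agent. Such a scheme gives $m$ tasks to each agent. Let $x_i^q,y_i^q,b_i^q$ be the numbers of tasks of $X_q,Y_q,B_q$ on agent $i$, so that $b_i^q=h-y_i^q-x_i^{q+1}$. Let $P_i^q$ and $Q_i^q$ be the partial sums of $x^q$ and $y^q$. For $q\in[\kappa]$ define

$$v_i^q=\bar P_i^q-P_i^q,\qquad u_i^q=Q_i^q-\bar Q_i^q\quad(0\le i\le k),\qquad s_i^q=u_{i-1}^q+v_i^q\quad(1\le i\le k).$$

Both $u_i^q$ and $v_i^q$ vanish for $i\in\{0,k\}$. The definitions give

$$b_i^q=(v_i^{q+1}-v_{i-1}^{q+1})-(u_i^q-u_{i-1}^q)\qquad(0<q<\kappa,\ 1<i<k). \tag{8}$$

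Since $Q^q_{i-1}\ge0$, equation (7) shows that whenever $|v_i^q|\le R$,

$$\varphi_q(P_i^q)\le Q_{i-1}^q\iff s_i^q\ge[v_i^q\notin A_i^q]. \tag{9}$$

The reference counts were chosen so that the linear part of the cost is a positive combination of the quantities $s_i^q$ and the counts in (8).

**Lemma 7.** *One can compute in polynomial time an integer $K$ with the following properties. Every free scheme of cost less than $K+N$ is layered. Every layered scheme has cost*

$$K+N\mathcal L+\frac12\sum_{q=1}^\kappa\sum_{i=1}^k\big((x_i^q-\bar x_i^q)^2+(y_i^q-\bar y_i^q)^2\big), \tag{10}$$

*where*

$$\mathcal L=\sum_{q=1}^{\kappa}\Big(2s_1^q+2s_k^q+\sum_{i=1}^ks_i^q\Big)+\sum_{q=1}^{\kappa-1}\Big(s_k^q+s_1^{q+1}+\sum_{i=2}^{k-1}b_i^q\Big). \tag{11}$$

The next two lemmas show that cheap schemes exist exactly when (6) is solvable.

**Lemma 8.** *If (6) has a solution, then some layered scheme has cost less than $K+N$.*

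**Lemma 9.** *If some free scheme has cost less than $K+N$, then (6) has a solution.*

By Lemmas 6, 8 and 9, the optimum is less than $K+N$ if and only if $G$ has a $\kappa$-clique. This holds both with capacities $m$ and without capacities. The construction takes polynomial time, with $n=448k^8D^2\le|V(G)|^{O(1)}$ and $c+k=4\kappa+2$. All weights are $O(n^3)$.

To return to the form (1), take $f(p)=m+1-p$ and $T_t=\max_sw_s-w_t$. This shifts all costs by the same computable constant. To obtain total completion time with unrestricted loads, reverse the sequence and use the weights as service times. The two facts about Clique now give our last theorem.

**Theorem 3.** *Positional allocation with $c$ types and $k$ agents is W[1]-hard for the parameter $c+k$. Unless ETH fails, it cannot be solved in time $F(c+k)\,n^{o(c+k)}$ for any computable $F$. Both statements hold with equal capacities, $f(p)=m+1-p$ and integer costs of size $O(n^3)$. They also hold for fixed-order total completion time with unrestricted loads.*

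## References

1. A. Berger, A. Rouhani, M. Schröder. Fixed order scheduling with deadlines. arXiv:2412.10760, 2024.
2. R. C. Bose, S. Chowla. Theorems in the additive theory of numbers. *Comment. Math. Helv.* 37, 1962/63.
3. T. Bosman, D. Frascaria, N. Olver, R. Sitters, L. Stougie. Fixed-order scheduling on parallel machines. *IPCO 2019*, LNCS 11480, 88–100.
4. J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
5. R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* 141, 1995.
6. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
7. B. Huang. Sequential resource allocation with positional costs. arXiv:1404.5428, 2014.
8. K. Jansen, S. Kratsch, D. Marx, I. Schlotter. Bin packing with fixed number of bins revisited. *J. Comput. Syst. Sci.* 79, 2013.
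9. S. Mehta, R. Chandrasekaran, H. Emmons. Order-preserving allocation of jobs to two machines. *Naval Res. Logist. Quart.* 21, 1974.
10. V. Ravindran Vijayalakshmi, M. Schröder, T. Tamir. Minimizing total completion time with machine-dependent priority lists. *European J. Oper. Res.* 315(3), 844–854, 2024.

## Appendix A. Example Instance Showing That Three Types Require the Positional Function

Take two agents of capacity three and $w=(2,2,0,1,1,1)$. For $g=(0,1,1)$, an optimal scheme must put tasks 1 and 2 at position 1. Task 3 then has position 2, so both tasks at position 3 have weight one. Under $g=(0,0,1)$ such a scheme costs $2$, whereas the scheme $(1,2,3),(4,5,6)$ costs $1$. No scheme is optimal for both functions.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Let $p_t$ be the positions in the given scheme. For $t=1,\dots,n$, give task $t$ to the lowest-numbered agent whose current level is $p_t-1$. By induction, the old and new schemes have the same multiset of levels, so such an agent exists. The initial levels $o_1\ge\dots\ge o_k$ are sorted, and raising the first agent at a given level keeps them sorted. If the old scheme respects the capacities, all final levels equal $m$, so the new scheme respects them too. ∎

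### B.2 Proof of Lemma 2

Among the optimal schemes, choose one that maximizes $\Psi=\sum_{t,i}\ell_i(t)^2$. By Lemma 1 we may take it to be a staircase.

Suppose that $s<t$ and $w_s\le w_t$, but $i=\sigma(t)<j=\sigma(s)$. Choose such a pair with $t-s$ minimal. By minimality, every task strictly between $s$ and $t$ on agent $i$ is lighter than $s$. Every such task on agent $j$ is heavier than $t$, and hence heavier than $s$.

Exchange the agents of $s$ and $t$. The multiset of positions is unchanged, so we may subtract $w_s$ from all weights when comparing costs. The affected tasks are as follows.

- Task $s$ has weight zero.
- The intermediate tasks of agent $i$ have negative weight and move one position later.
- The intermediate tasks of agent $j$ have positive weight and move one position earlier.
- Task $t$ has nonnegative weight and moves from position $\ell_i(t)$ to position $\ell_j(t)\le\ell_i(t)$.

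Thus the cost does not increase. At each of the times $s,\dots,t-1$, two levels $\ell_i\ge\ell_j$ become $\ell_i+1$ and $\ell_j-1$, and no other level changes. So $\Psi$ strictly increases, a contradiction. ∎

### B.3 Proof of Lemma 3

If $p\le o_i$, then $C_i(p)=0$. Such a pair $(i,p)$ contributes a nonpositive term to (3) and to (4). Both maxima are at least zero, the second because $\Lambda(0)=0$. We may therefore initialize them to zero and examine only the pairs with $p>o_i$. There are exactly $n$ such pairs.

Visit these pairs in order of increasing $i$, maintaining an array of the values $C_i(p)=C_{i-1}(p)+p-o_i$. One pass computes $\Lambda$ and a second computes $\alpha$. Computing $H$ and assigning the tasks also take $O(n)$ time.

Algorithm 2 forms its chains in $O(nd)$ time. It has at most $d\prod_a(\nu_a+1)$ states and spends $O(d)$ time on each. The AM–GM inequality gives $\prod_a(\nu_a+1)\le(n/d+1)^d\le(2n/d)^d$. Finally, $d^2(2/d)^d$ is bounded by an absolute constant. ∎

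### B.4 Proof of Lemma 4

By Lemma 1, assume the scheme is a staircase. Fix $i$ and $p$, and put $t=n_{i-1}+e_i(p)$. We claim that at least $C_i(p)$ of the first $t$ tasks have position at most $p$.

If $\ell_i(t)\ge p$, then agents $1,\dots,i$ have all reached level $p$, and the claim follows. Otherwise, only agents $1,\dots,i-1$ can have used a position above $p$ by time $t$. They have $n_{i-1}-C_{i-1}(p)$ such positions in total. This leaves at least $t-n_{i-1}+C_{i-1}(p)=C_i(p)$ tasks at positions at most $p$.

At most $H(t)$ of these tasks are heavy, so $\lambda(p)\ge C_i(p)-H(t)$. Maximizing over $i$ and using $\lambda(p)\ge0$ proves the lemma. ∎

### B.5 Proof of Lemma 5

*Validity.* Since $\Lambda\ge0$ and $\Lambda(0)=0$, we have $\alpha_0=0$, attained at $\theta_0=0$. For $i\ge1$, let $\theta_i$ be the largest maximizer in (4). The difference $C_i-C_{i-1}=e_i$ is nondecreasing in $p$, so $\theta_{i-1}\le\theta_i$.

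By (3), $C_k(p)-\Lambda(p)\le H(n)$ for every $p$. Equality holds at $p=m$, because
$$\Lambda(m)=\max_i\,(n_i-H(n_i))=n-H(n).$$
Hence $\alpha_k=H(n)$ and $\theta_k=m$. Evaluating (4) for $i$ at $\theta_{i-1}$, and for $i-1$ at $\theta_i$, gives

$$e_i(\theta_{i-1})\le a_i\le e_i(\theta_i).$$

So $0\le a_i\le m_i$ and $\sum_ia_i=H(n)$. The scheme is therefore valid.

*One agent.* Let $\eta_i(p)$ be the number of heavy tasks of agent $i$ at positions at most $p$. We claim that

$$\eta_i(p)\ge C_i(p)-\Lambda(p)-\alpha_{i-1}. \tag{12}$$

Write $r$ for the right-hand side and assume $r\ge1$. By (4) for $i$ we have $r\le a_i$, and by (4) for $i-1$ we have $r\le e_i(p)$.

The $r$-th heavy task of agent $i$ is heavy task number $\alpha_{i-1}+r=C_i(p)-\Lambda(p)$ of the whole sequence. By (3), it occurs no later than time $n_{i-1}+e_i(p)$. The number of light tasks before it is thus at most
$$(n_{i-1}-\alpha_{i-1})+(e_i(p)-r).$$
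The first $n_{i-1}-\alpha_{i-1}$ light tasks of the sequence belong to earlier agents. So at most $e_i(p)-r$ light tasks of agent $i$ precede it, and it is among the first $e_i(p)$ tasks of that agent. This proves (12).

At $p=\theta_{i-1}$, the right-hand side of (12) equals $e_i(\theta_{i-1})$. So agent $i$ has no light task at a position at most $\theta_{i-1}$. At $p=\theta_i$, it equals $a_i$. So all heavy tasks of agent $i$ have position at most $\theta_i$.

*All agents.* Given $p$, choose $i$ with $\theta_{i-1}\le p\le\theta_i$. Agents after $i$ have no light task at a position at most $p$. Agents before $i$ have all their $\alpha_{i-1}$ heavy tasks at such positions. By (12),

$$\lambda(p)=C_i(p)-\alpha_{i-1}-\eta_i(p)\le\Lambda(p).\qquad∎$$

### B.6 Proof of Lemma 6

Number the pairs $(\xi,i)\in V(G)\times[\kappa]$ from $1$ to $\mu=\kappa|V(G)|$, and put $J=3\mu^3+1$. Give the pair numbered $a$ the code
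$$\chi(\xi,i)=a+Ja^2+J^2a^3,$$
and let $D$ be the largest code. The base-$J$ digits of a sum of three codes are the first three power sums of the corresponding numbers. By Newton's identities, such a sum determines its multiset of three pairs.

For $i\ne j$, put
$$S_{ij}=\{\chi(\xi',j)-\chi(\xi,i):\ \xi\text{ and }\xi'\text{ are adjacent}\}.$$
A clique $\xi_1,\dots,\xi_\kappa$ gives the solution $z_i=\chi(\xi_i,i)$.

Conversely, suppose (6) holds. For each $i<j$, choose adjacent vertices $\xi_{ij},\xi_{ji}$ with
$$z_j-z_i=\chi(\xi_{ji},j)-\chi(\xi_{ij},i).$$
The same equation then holds for $i>j$. Summing it around three distinct indices $i,j,l$ gives

$$\chi(\xi_{ji},j)+\chi(\xi_{lj},l)+\chi(\xi_{il},i)=\chi(\xi_{ij},i)+\chi(\xi_{jl},j)+\chi(\xi_{li},l).$$

Each side has exactly one pair with second coordinate $i$, so $\xi_{il}=\xi_{ij}$. Thus $\xi_{ij}$ depends only on $i$. The resulting $\kappa$ vertices are pairwise adjacent. ∎

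### B.7 Proof of Lemma 7

Let $q(t)$ be the layer of task $t$. The terms $(k-q)W$ of the weights contribute

$$W\sum_t(k-q(t))\,p_t=W\sum_{q=0}^\kappa\ \sum_{t:\,q(t)\le q}p_t$$

to the cost. The inner sum has $k(q+1)h$ terms, and each position is used at most $k$ times. It is therefore at least $k\binom{(q+1)h+1}{2}$, with equality exactly when these tasks fill the first $(q+1)h$ positions of every agent. Let $\Gamma$ be the sum of these lower bounds over $q$. A free scheme that is not layered costs at least $W\Gamma+W$.

In the task sequence, all of $Y_q$ precedes $B_q$, which precedes all of $X_{q+1}$. A layered scheme therefore costs $W\Gamma+\Phi$, where

$$\Phi=\sum_{q=0}^\kappa\sum_{i=1}^k\Bigg(\sum_{p=1}^{y_i^q}(qh+p)+\sum_{p=1}^{h-x_i^{q+1}}(qh+p)\Bigg).$$

Let $\bar\Phi$ be the value of this expression at the reference counts, and put $K=W\Gamma+\bar\Phi$. Since $\bar\Phi+N\le2nm+N\le W$, every free scheme of cost less than $K+N$ is layered.

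The totals $\sum_ix_i^q$ and $\sum_iy_i^q$ are fixed. Hence $\Phi$ equals a constant plus $\frac12\sum_{q,i}\big((x_i^q)^2+(y_i^q)^2\big)$. Expanding around the reference counts gives the quadratic term of (10). By summation by parts, the linear term is

$$\sum_{q,i}\big(\bar x_i^q(x_i^q-\bar x_i^q)+\bar y_i^q(y_i^q-\bar y_i^q)\big)=\sum_{q=1}^\kappa\sum_{i=1}^{k-1}\big((\bar x_{i+1}^q-\bar x_i^q)\,v_i^q+(\bar y_i^q-\bar y_{i+1}^q)\,u_i^q\big).$$

Substituting the reference counts shows that this equals $N\mathcal L$ with

$$\mathcal L=\sum_{q=1}^\kappa\Big(2v_1^q+2u_{k-1}^q+\sum_{i=1}^{k-1}(u_i^q+v_i^q)\Big)+\sum_{q=1}^{\kappa-1}\big(u_1^q+v_{k-1}^{q+1}\big). \tag{13}$$

We have $v_1^q=s_1^q$, $u_{k-1}^q=s_k^q$ and $\sum_{i=1}^{k-1}(u_i^q+v_i^q)=\sum_{i=1}^ks_i^q$. Summing (8) over $i$ gives

$$u_1^q+v_{k-1}^{q+1}=s_k^q+s_1^{q+1}+\sum_{i=2}^{k-1}b_i^q.$$

These identities turn (13) into (11). ∎

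### B.8 Proof of Lemma 8

Given a solution $z$, put

$$v_i^q=(-1)^q(z_{q+i-1}-z_q),\qquad u_{i-1}^q=-v_i^q\qquad(q\in[\kappa],\ i\in[k]),$$

and $v_0^q=u_k^q=0$. Then $u_0^q=0$, and $v_k^q=0$ because $k-1=\kappa$. Also $s_i^q=0$ and $v_i^q\in A_i^q$, so $|v_i^q|\le D\le R$.

Define the counts

$$x_i^q=\bar x_i^q-(v_i^q-v_{i-1}^q),\qquad y_i^q=\bar y_i^q+(u_i^q-u_{i-1}^q),\qquad b_i^q=h-y_i^q-x_i^{q+1},$$

with $y_i^0=x_i^{\kappa+1}=0$. They have the correct total for each type. Every $x_i^q$ and $y_i^q$ with $q\in[\kappa]$ is within $2D$ of its reference value and hence positive. For $0<q<\kappa$ and $1<i<k$, the identity (8) gives

$$b_i^q=\big((-1)^{q+1}+(-1)^q\big)(z_{q+i}-z_{q+i-1})=0.$$

All other $b_i^q$ are at least $N-4D\ge0$.

Give the tasks of each type to agents $1,\dots,k$ in consecutive blocks of these sizes. The last $X_q$-task of agent $i$ has rank $P_i^q$ within its type, and its first $Y_q$-task has rank $Q_{i-1}^q+1$. By (9), the former precedes the latter. Each agent thus receives its layers in order, with $h$ tasks from each, so the scheme is layered.

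By (11), $\mathcal L=0$. By (10), the cost is at most $K+4\kappa kD^2<K+N$. ∎

### B.9 Proof of Lemma 9

Take a free scheme of cost less than $K+N$. By Lemma 1 we may assume it is a staircase. By Lemma 7 it is layered.

*The counts are close to their reference values.* Let $\Delta$ be the largest of the numbers $|x_i^q-\bar x_i^q|$ and $|y_i^q-\bar y_i^q|$. Then $|u_i^q|,|v_i^q|\le k\Delta$. Expression (13) involves at most $2k^2$ variables, each with coefficient at most $3$ because $k\ge4$. Hence $|\mathcal L|\le6k^3\Delta$, and (10) gives

$$N>\Delta\,(\Delta/2-6k^3N).$$

This forces $\Delta<14k^3N$. Therefore $|v_i^q|\le R$ and $P_i^q\ge1$ for all $q\in[\kappa]$ and $i\in[k]$.

*All terms of (11) vanish.* Fix $q\in[\kappa]$ and $i\in[k]$, and let $t$ be the time at which agent $i$ reaches level $qh$.

At time $t$, agents $1,\dots,i$ have level at least $qh$, so they have received all their $X_q$-tasks. Thus at least $P_i^q$ tasks of $X_q$ occur by time $t$. Agents $i,\dots,k$ have level at most $qh$, so they have received no $Y_q$-task. Thus at most $Q_{i-1}^q$ tasks of $Y_q$ occur by time $t$.

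It follows that $\varphi_q(P_i^q)\le Q_{i-1}^q$, and (9) gives
$$s_i^q\ge[v_i^q\notin A_i^q].$$
Every term of (11) is now a nonnegative integer, while (10) gives $\mathcal L<1$. So all these terms vanish. In particular,

$$u_{i-1}^q=-v_i^q,\qquad v_i^q\in A_i^q,\qquad v_1^q=0,$$

and $b_i^q=0$ for $0<q<\kappa$ and $1<i<k$.

*Decoding.* Let $0<q<\kappa$. By (8), the difference $v_i^{q+1}-u_i^q$ is the same for all $1\le i\le k-1$. At $i=1$ it equals $v_2^q$. Hence

$$v_i^{q+1}=v_2^q-v_{i+1}^q\qquad(1\le i\le k-1). \tag{14}$$

Put $z_i=-v_i^1$ for $i\in[\kappa]$, so that $z_1=0$. We claim that

$$v_i^q=(-1)^q(z_{q+i-1}-z_q)\qquad(q\in[\kappa],\ i\in[k]).$$

For $i=k$, both sides are zero. For $q=1$ and $i<k$, this is the definition of $z$. If the claim holds for $q$, then (14) gives
$$v_i^{q+1}=(-1)^q(z_{q+1}-z_{q+i})$$
for $i<k$, which is the claim for $q+1$.

Finally, $v_i^q\in A_i^q$ means that $z_{q+i-1}-z_q\in S_{q,\,q+i-1}$. As $q$ and $i$ vary, these are all the conditions in (6). ∎
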